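# Quasi-Polynomial Bounds on the Vapnik-Chervonenkis Dimension of Polytope Classifiers across Input Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— A polytope classifier feeds the outputs of several linear classifiers into a Boolean composition function. For convex polytopes, where this function is the minimum, the Vapnik-Chervonenkis (VC) dimension in the plane determines the VC dimension in every fixed higher dimension up to a logarithmic factor. We ask what remains of this for other composition functions. We prove that VC dimension $a$ in the plane forces VC dimension at most $a^{O(d\log a)}$ in $\mathbb R^d$ as $a\to\infty$. This is optimal for every $d\ge3$, even for monotone functions. For symmetric composition functions we determine the order of the VC dimension for every $d\ge2$.**

## I. Introduction

A *linear classifier* on $\mathbb R^d$ is a function $l(\mathbf x)=\mathrm{sgn}(\mathbf w^T\mathbf x+b)$, where $\mathrm{sgn}(0)=+1$. Following Takács and Pataki [1], we call

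$$g(\mathbf x)=f(l_1(\mathbf x),\dots,l_n(\mathbf x))$$

a *polytope classifier* with *composition function* $f:\{\pm1\}^n\to\{\pm1\}$. A class of classifiers *shatters* a finite set if it produces every labeling of that set. Its *VC dimension* is the supremum of the sizes of the shattered sets. This number governs how many examples are needed to learn the class [2].

Let $\mathcal F$ be a set of composition functions, possibly with different numbers of arguments. We write $h(\mathcal F,d)$ for the VC dimension of all polytope classifiers on $\mathbb R^d$ with composition function in $\mathcal F$, and $h(f,d)$ if $\mathcal F=\{f\}$. It is nondecreasing in $d$. Logarithms are to base 2.

The classes studied in [1] come from $\{\min\}$, $\{\max\}$ and $\{\min,\max\}$. For the minimum of $n\ge2$ arguments, the VC dimension is $2$ on the line, $2n+1$ in the plane [2], at most $4n$ in $\mathbb R^3$ [3], and $\Theta(dn\log n)$ for $d\ge4$ [4]. Thus the line reveals nothing about higher dimensions, while the plane reveals almost everything. Is this so for every composition function? To make the question precise, put

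$$H_{k,d}(a)=\sup\{h(\mathcal F,d):h(\mathcal F,k)\le a\}.$$

Our main result is that for fixed $2\le k<d$ and $a\to\infty$,

$$\frac{d-k}{1000(k+1)}-o(1)\ \le\ \frac{\log H_{k,d}(a)}{\log^2a}\ \le\ \frac{4d}{k}+o(1).\tag{1}$$

So the plane does control every higher dimension, but one extra input coordinate can raise the VC dimension superpolynomially. If $k=2$ or $d\ge2k$, then (1) gives $H_{k,d}(a)=a^{\Theta((d/k)\log a)}$ for large $a$, with absolute constants in the exponent.

We also treat the symmetric composition functions, for which no such jump occurs. For example, a convex polygon classifier that rejects a point only when at least $r\le n/2$ of its $n$ inequalities fail has VC dimension $\Theta(n\log 2r)$.

Earlier general bounds for compositions are stated in terms of the number of arguments [2], [5]. Matching lower bounds are known for particular architectures, such as convex polytopes [4] and threshold networks [6]. We know of no earlier study of $H_{k,d}$. The sphere slicing argument of [1], together with Simon's bound on the number of relevant variables of a function of low sensitivity [7], gives only a bound exponential in $a$.

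## II. Known facts

Linear classifiers on $\mathbb R^d$ have VC dimension $d+1$, and they include the two constants. On a finite set we may assume that no point lies on a separating hyperplane. Hence, on such a set, the negative of a linear classifier is again linear.

The counting proof of the following bound makes no use of the particular form of $f$ (see [1], [2]).

**Theorem 1:** If $f$ has $n$ arguments, then $h(f,d)\le2(d+1)n\log(3n)$.

For an input $y$ and a set $A$ of coordinates, let $y^A$ be $y$ with the coordinates in $A$ negated. The *block sensitivity* $\mathrm{bs}(f)$ is the maximum, over $y$, of the number of disjoint sets $A$ with $f(y^A)\ne f(y)$. A *certificate* for $y$ is a set of coordinates such that every input agreeing with $y$ on it has the value $f(y)$.

**Theorem 2 (Nisan [8]):** Every input has a certificate of size at most $\mathrm{bs}(f)^2$.

We use the simplicial partition theorem in the form below. It follows from the usual form, with class sizes in $[s,2s)$, by keeping $t$ classes and $s$ points of each.

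**Theorem 3 (Matoušek [9]):** For every $d\ge2$ there is a constant $c_d\ge1$ with the following property. If $s,t\ge2$, then any $2ts$ points of $\mathbb R^d$ contain $t$ disjoint $s$-element subsets such that every linear classifier is nonconstant on at most $c_dt^{1-1/d}$ of them.

Two more facts are needed only in Section V.

- For $N$ points in general position in $\mathbb R^3$ and $s\ge1$, halfspaces cut out $O(Ns^2)$ subsets of size at most $s$ (Clarkson and Shor [10]).
- Any finite family of closed axis-parallel boxes in $\mathbb R^e$ can be represented by points of $\mathbb R^{2e}$ so that, for each $\mathbf x\in\mathbb R^e$, some halfspace cuts out exactly the boxes containing $\mathbf x$ (Pach and Tardos [11]; see also [4]).

## III. New upper bound

We begin with an easy way to produce shattered sets. Its second statement extends the sphere slicing bound, which [1] attributes to Pilászy, to arbitrary composition functions in the plane.

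**Theorem 4 (walks):** Let $y_0,\dots,y_M$ be inputs along which $f$ changes at every step and each coordinate changes at most $k$ times. Then $h(f,k)\ge M$. In particular, $h(f,2)\ge2\,\mathrm{bs}(f)$.

*Proof.* Take the points $(\mu,\mu^2,\dots,\mu^k)$, $\mu=1,\dots,M$, with any labeling. Choose $\pi(\mu)\in\{\mu-1,\mu\}$ so that $f(y_{\pi(\mu)})$ is the label of the $\mu$th point. Since $\pi$ is nondecreasing, each coordinate of $y_{\pi(\mu)}$ changes at most $k$ times as $\mu$ grows. It is therefore the sign of a polynomial in $\mu$ of degree at most $k$, that is, a linear classifier on our points.

For the second statement use the sequence $y,y^{A_1},y,y^{A_2},\dots,y$, where the $A_i$ are disjoint sets witnessing $\mathrm{bs}(f)$. ■

We now show that every large shattered set in $\mathbb R^d$ yields a long walk of this kind.

**Theorem 5:** For fixed $2\le k<d$, we have $\log H_{k,d}(a)\le(4d/k+o(1))\log^2a$.

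*Proof.* Let $a\ge2$ and $h(\mathcal F,k)\le a$. Put

$$j=\lceil k/2\rceil,\qquad L=\lceil\log(a+2)\rceil,\qquad t=\left\lceil\big(c_d(L+j)a^{2/j}\big)^d\right\rceil .$$

We prove $h(\mathcal F,d)<2(2t)^L$, which implies the theorem. Suppose that a set of $2(2t)^L$ points in $\mathbb R^d$ is shattered.

*The labeling.* Apply Theorem 3 recursively for $L$ rounds. This gives a hierarchy of subsets, which we call *groups*. The groups of the last round are disjoint pairs. Every other group has $t$ subgroups, and any linear classifier is nonconstant on at most the fraction

$$\eta=c_dt^{-1/d}\le\frac{a^{-2/j}}{L+j}$$

of them.

Label one point of each pair $+1$ and the other $-1$, and realize these labels by $f(l_1,\dots,l_n)$ with $f\in\mathcal F$. By Theorem 4, $\mathrm{bs}(f)\le a/2$. By Theorem 2, we can fix for each pair a set of at most $a^2/2$ coordinates that contains a certificate for the input of $f$ at each of its two points.

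*A random binary tree.* Assign groups to the nodes of a complete binary tree of depth $L$. The root receives the whole set. Every other node independently receives a uniformly random one of the $t$ subgroups of its parent's group; repetitions are allowed. A leaf $\lambda$ thus receives a pair, whose set of coordinates we denote by $J(\lambda)$.

Say that a coordinate $i$ *splits* a node if $l_i$ is nonconstant on its group. In that case $i$ also splits its parent. Call a leaf $\lambda$ *good* if each $i\in J(\lambda)$ splits at most $j-1$ nodes outside the path from the root to $\lambda$.

Fix $\lambda$ and condition on the groups along this path, which determines $J(\lambda)$. If $i$ splits at least $j$ nodes outside the path, then $j$ of them can be listed so that the parent of each lies on the path or earlier in the list. There are at most $(L+j)^j$ lists of this form, since there are $L$ candidates at first and each choice increases their number by at most one. Revealing the groups in the order of a fixed list shows that $i$ splits all its nodes with probability at most $\eta^j$. Hence $\lambda$ fails to be good with probability at most

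$$\frac{a^2}{2}\big((L+j)\eta\big)^j\le\frac12 .$$

Fix an outcome with at least $2^{L-1}$ good leaves.

*The walk.* List the points of the good leaves from left to right, with the positive point of each pair first. We obtain $\mathbf x_0,\dots,\mathbf x_M$ with alternating labels and $M\ge2^L-1>a$. Call a position *$i$-relevant* if its leaf $\lambda$ has $i\in J(\lambda)$. We claim that $l_i$ changes at most $k$ times along the $i$-relevant positions.

This is clear if these positions belong to at most one leaf. Otherwise consider the lowest common ancestor of their leaves, and the subtrees rooted at its two children. Each subtree contains a good leaf with $i\in J(\lambda)$, and the other subtree lies outside the path to that leaf. So $i$ splits at most $j-1$ nodes in each subtree.

If $i$ splits $s$ nodes of a subtree, then the points at its leaves form at most $s+1$ consecutive blocks on which $l_i$ is constant. This follows by induction: an unsplit root gives one block, a split leaf gives two, and at a split internal node the bounds for the children add up. We therefore have at most $2j$ blocks in total, and at most $2j-1\le k$ changes. This proves the claim.

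Now take the inputs $y_\mu=(l_1(\mathbf x_\mu),\dots,l_n(\mathbf x_\mu))$. At every position that is not $i$-relevant, overwrite the $i$th coordinate by its value at the preceding $i$-relevant position. Use the first $i$-relevant position if none precedes, and use $+1$ if there is none at all. The certificates are untouched, so $f$ still alternates. Each coordinate now changes at most $k$ times. Theorem 4 gives $h(f,k)\ge M>a$, a contradiction. ■

## IV. New lower bound

For the lower bound we need an arrangement in $\mathbb R^d$ with many marked cells, of which only a bounded number can be reproduced together in $\mathbb R^k$. Throughout this section $2\le k<d$ are fixed, implied constants may depend on them, and

$$\kappa=k+1,\qquad B=4^\kappa .$$

**Theorem 6:** For every sufficiently large $m$ there are $m$ linear classifiers on $\mathbb R^d$ and a set $X$ of at least $m^{(d-k)/100}$ points, none on their hyperplanes, such that any $B$ points of $X$ include $k+2$ points shattered by these $m$ classifiers.

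*Proof.* Put $\varepsilon=m^{-1/(10\kappa)}$ and $t=\lceil\varepsilon^{-(d-k)/10}\rceil$, and assume $\varepsilon\le1/8$. The points of $X$ will correspond to the $t^\kappa\ge m^{(d-k)/100}$ leaves of a complete $t$-ary tree of depth $\kappa$. We count each node among its own ancestors.

A *bush* is a set of $2\kappa$ nodes of equal depth that have at most $9\kappa$ ancestors in total, not counting the root. There are $O(t^{9\kappa})$ bushes, because the ancestors can be specified by adding one child at a time.

*Any $B$ leaves have a bush among their ancestors.* Let $n_i$ be the number of their ancestors of depth $i$, and choose $p$ to maximize $n_p/2^p$. Comparison with depth $\kappa$ gives $n_p\ge2^\kappa\ge2\kappa$, so $p\ge1$. Comparison with smaller depths gives $n_1+\dots+n_p\le2n_p$.

From the $n_p$ ancestors of depth $p$, in left-to-right order, form $q=\lfloor n_p/(2\kappa)\rfloor\ge n_p/(4\kappa)$ consecutive blocks of size $2\kappa$. At depth $i\le p$, the ancestors of the blocks form successive intervals, and neighboring intervals share at most an endpoint. Their sizes therefore sum to at most $n_i+q$. Hence some block has at most $2n_p/q+p\le9\kappa$ ancestors other than the root.

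*Placing the points.* Put the root at the origin. For a node $v$ of depth $i\ge1$ with parent $v'$, set

$$\mathbf x_v=\mathbf x_{v'}+\varepsilon^{i-1}\xi_v,$$

where the $\xi_v$ are independent and uniform in the unit ball. Then $\|\mathbf x_v\|\le2$, and all descendants of $v$ lie within $2\varepsilon^i$ of $\mathbf x_v$.

Let $R=8(k+2)$. Consider a bush of depth $p$ and any $\kappa$ of its nodes. Condition on their positions and on all positions at smaller depths. The other $\kappa$ nodes of the bush are independent and uniform in balls of radius $\varepsilon^{p-1}$. The chosen nodes span a flat of dimension at most $k$, so all the others lie within $R\varepsilon^p$ of this flat with probability $O(\varepsilon^{(d-k)\kappa})$. The number of bushes is $O(\varepsilon^{-0.9(d-k)\kappa})$. For large $m$ we can therefore fix distinct positions for which none of these events occurs. Let $X$ consist of the positions of the leaves.

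In each bush choose $\kappa$ nodes spanning the largest $k$-dimensional volume, and add a node at distance more than $R\varepsilon^p$ from their affine hull. We get the vertices $u_0,\dots,u_{k+1}$ of a $(k+1)$-dimensional simplex. Its height over its largest facet exceeds $R\varepsilon^p$, so all its heights do. Its barycentric coordinates thus extend to affine functions $\psi_i$ on $\mathbb R^d$ with gradients of norm at most $1/(R\varepsilon^p)$.

Let $\Omega$ be the set of affine functions $\mathbf w^T\mathbf x+b$ with $\|\mathbf w\|\le1$ and $|b|\le3$, regarded as a symmetric convex body in $\mathbb R^{d+1}$. For any signs $s_0,\dots,s_{k+1}$, the function

$$\varphi_0=8\varepsilon^p\sum_i s_i\psi_i$$

takes the value $8s_i\varepsilon^p$ at $u_i$. It belongs to $\Omega$, since its gradient has norm at most 1 and $|\varphi_0(0)|\le8\varepsilon^p+2\le3$.

*Choosing the classifiers.* Fix the bush and the signs. We show that many functions behave like $\varphi_0$, by a pigeonhole argument of the type used for partial colorings [12]. Classify the functions $\varphi\in\Omega$ by the integers

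$$\left\lfloor\varphi(\mathbf x_v)/\varepsilon^{\mathrm{depth}(v)}\right\rfloor,$$

where $v$ runs over the ancestors of the bush. There are 7 possibilities at the root. If $v$ has depth $i$ and the integer of its parent is known, then $\varphi(\mathbf x_v)$ is confined to an interval of length $3\varepsilon^{i-1}$. This leaves at most $4/\varepsilon$ possibilities at $v$. So some class $Z$ has volume at least $\frac17(\varepsilon/4)^{9\kappa}\,\mathrm{vol}(\Omega)$.

Fix $\varphi_1\in Z$. Every $\varphi\in Z+\varphi_0-\varphi_1$ lies in $3\Omega$, and its value at $u_i$ differs from $8s_i\varepsilon^p$ by less than $\varepsilon^p$. Passing to a descendant of $u_i$ changes this value by at most $6\varepsilon^p$. Hence $\varphi$ has sign $s_i$ at all descendants of $u_i$, for every $i$.

A uniformly random member of $3\Omega$ therefore has this property with probability at least $c\varepsilon^{9\kappa}$, where $c=c(k,d)>0$. Draw $m=\varepsilon^{-10\kappa}$ members independently. They all fail with probability at most $\exp(-c\varepsilon^{-\kappa})$. The number of choices of a bush and signs is polynomial in $1/\varepsilon$, so for large $m$ one sample works for all of them. Almost surely none of its functions vanishes on a point of $X$.

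Finally, given $B$ leaves, take a bush among their ancestors and one of the given leaves descending from each $u_i$. These $k+2$ leaves are shattered. ■

We use the cells of this arrangement as addresses and iterate. The addresses are stored in the middle layer of the cube, as in Wegener's monotone address function [13].

**Theorem 7:** For every sufficiently large $a$ there is a monotone composition function $f$ with $h(f,k)\le a$ and

$$\log h(f,d)\ge\left(\frac{d-k}{1000(k+1)}-o(1)\right)\log^2a .$$

*Proof.* Apply Theorem 6, and let $W\subseteq\{\pm1\}^m$ be the set of sign vectors of the points of $X$. No $B$ points share a vector, so $|W|\ge m^{(d-k)/100}/B$. The set $W$ has two properties.

- In $\mathbb R^d$, the $m$ classifiers produce each $\sigma\in W$ on some open ball.
- In $\mathbb R^k$, any $m$ linear classifiers produce fewer than $B$ members of $W$. Otherwise, by Theorem 6, they would shatter $k+2$ points of $\mathbb R^k$.

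Let $f_0(z)=z$. The arguments of $f_L$ are a vector $y\in\{\pm1\}^{2m}$ and, for each $\sigma\in W$, a separate list $z_\sigma$ of arguments for $f_{L-1}$. Define

$$f_L=\begin{cases}+1&\text{if the coordinates of }y\text{ have positive sum},\\ f_{L-1}(z_\sigma)&\text{if }y=(\sigma,-\sigma)\text{ with }\sigma\in W,\\ -1&\text{otherwise.}\end{cases}$$

Every $(\sigma,-\sigma)$ has sum zero, so $f_L$ is monotone by induction.

In $\mathbb R^d$, let $y$ consist of the $m$ classifiers and their opposites. Into the ball of each $\sigma$ put a small copy of a set shattered with $f_{L-1}$. The list $z_\sigma$ labels this copy independently of the others. Hence

$$h(f_L,d)\ge|W|^L.$$

In $\mathbb R^k$ we compare $f_L$ with a function $g_L$ of far fewer arguments. Let $g_0(z)=z$. The arguments of $g_L$ are a vector $y\in\{\pm1\}^{2m}$ and $B$ *slots*. Slot $i$ consists of a vector $y^{(i)}\in\{\pm1\}^{2m}$ and a list $z^{(i)}$ of arguments for $g_{L-1}$. We put $g_L=+1$ exactly when $y$ has positive sum, or some slot has $y^{(i)}=(+1,\dots,+1)$ and $g_{L-1}(z^{(i)})=+1$.

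Every labeling of a finite subset of $\mathbb R^k$ obtained with $f_L$ can also be obtained with $g_L$. Keep the classifiers in $y$, and give a slot to each of the fewer than $B$ words $\sigma$ for which $y=(\sigma,-\sigma)$ occurs. In that slot let $y^{(i)}$ be the coordinatewise product of $y$ and $(\sigma,-\sigma)$, and choose $z^{(i)}$ by induction. Fill the unused slots with the constant $-1$.

The number $\nu_L$ of arguments of $g_L$ satisfies $\nu_L=2m+B(2m+\nu_{L-1})$. Thus $\nu_L+3m\le B(\nu_{L-1}+3m)$, and $\nu_L\le4mB^L$. Choose

$$m=\lfloor\sqrt a\rfloor,\qquad L=\left\lfloor\frac{\log a}{5\kappa}\right\rfloor .$$

Then $\nu_L\le4a^{9/10}$, so Theorem 1 gives $h(f_L,k)\le h(g_L,k)\le a$ for large $a$. On the other hand,

$$\log h(f_L,d)\ge L\log|W|\ge(1-o(1))\,\frac{\log a}{5\kappa}\cdot\frac{(d-k)\log a}{200}.\qquad\blacksquare$$

Theorems 5 and 7 together prove (1).

## V. New bounds for symmetric functions

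Let $f$ be a nonconstant symmetric function of $n$ arguments. Its value depends only on the *weight* of the input, that is, the number of coordinates equal to $+1$. Call $s$ a *jump* if the values at weights $s-1$ and $s$ differ. Let $r(f)$ be the maximum of $\min\{s,n+1-s\}$ over all jumps. Thus $r(f)=1$ for the minimum and the maximum, and $r(f)$ is about $n/2$ for majority and parity.

Call a point set *$(n,r)$-exact* if for every subset $S$ there are $n$ halfspaces that cover each point of $S$ exactly $r$ times and each other point exactly $r-1$ times. The next construction adapts the classical recursion for halving lines [14], [15] so that each new line stores a freely chosen label.

**Theorem 8:** Let $p\ge0$ and $\nu=4\cdot3^p$. There is a $(\nu,\nu/2)$-exact set of $p\nu/12$ points in the plane. Its halfplanes can be taken of the form $\{(\alpha,\beta):\alpha x+\beta\ge y\}$ with $1\le x\le2$ and $|y|\le1$.

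*Proof.* Identify $(\alpha,\beta)$ with the *test line* $y=\alpha x+\beta$. We construct $p\nu/12$ test lines and disjoint closed intervals $I_1<\dots<I_\nu$ of positive length in $[1,2]$ with the following stronger property. For every set $S$ of test lines and **every** choice of $x_i\in I_i$, there are $y_i\in[-1,1]$ such that:

- no point $(x_i,y_i)$ lies on a test line;
- exactly $\nu/2$ of these points lie below each line of $S$, and exactly $\nu/2-1$ lie below each other test line.

For $p=0$ no lines are needed. For the induction step take three copies of the construction, called the upper, lower and left arms, under the maps

$$(x,y)\mapsto(x,\ x+\delta y),\qquad(x,y)\mapsto(x,\ -x+\delta y),\qquad(x,y)\mapsto(-x,\ \delta y).$$

For small $\delta>0$, each inherited test line passes above one of the other two arms and below the remaining one. Its count increases by $\nu$, as required.

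The $3\nu$ new intervals are the sets $-I_i$ and the closed left and right thirds of each $I_i$. Given abscissas in the two thirds of $I_i$, we may assign either one to the upper arm and the other to the lower arm. By induction, the inherited test lines can be labeled arbitrarily whichever assignment is made.

For $i=1,\dots,\nu/4$, let $u_i$ be the midpoint of $I_i$, and let $v_i$ lie in the gap just after $I_{\nu/2-i}$. Then $v_i>u_i$. Add the test line through $(u_i,u_i)$ and $(v_i,-v_i)$. For small $\delta$, the points below it are all points of the left arm, the first $\nu/2-i$ points of the lower arm, and the points of the upper arm to the left of $u_i$. Their number is $3\nu/2$ if the upper arm received the left third of $I_i$, and $3\nu/2-1$ otherwise. So the assignments label the new lines arbitrarily.

There are now $3p\nu/12+\nu/4=(p+1)(3\nu)/12$ test lines. The map $(x,y)\mapsto((x+6)/4,\ y/3)$ restores the normalization. ■

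**Theorem 9:** Let $f$ be a nonconstant symmetric function of $n$ arguments and let $r=r(f)$. With absolute implied constants,

$$h(f,d)=\begin{cases}\Theta(n\log2r)&\text{if }d=2,3,\\ \Theta(dn\log2n)&\text{if }d\ge4.\end{cases}$$

*Proof.* Negating all arguments if necessary, assume that $r$ is a jump. Then every $(n,r)$-exact set is shattered. Put $n'=n-r+1$, so that $n'\ge\max\{r,n/2\}$. By adding constant classifiers, we see that every $(n_0,r_0)$-exact set with $n_0\le n'$ and $1\le r_0\le r$ is $(n,r)$-exact.

*Lower bound for $d=2$.* Any $n'$ points on a circle are $(n',1)$-exact, which suffices for $r<12$. Otherwise take the largest $\nu=4\cdot3^p\le r$, and put $q=\lfloor n'/\nu\rfloor$.

Transform the set of Theorem 8 by $(\alpha,\beta)\mapsto(\delta\alpha,\delta^2\beta)$. As $\delta\to0$, its points tend to the origin and its halfplanes tend to the upper halfplane. Place rigid copies at $q$ points of a circle, with the upward direction pointing outward. For small $\delta$, the halfplanes of one copy miss the points of the others. The union is $(q\nu,\nu/2)$-exact and has $q\nu p/12\ge np/48=\Omega(n\log2r)$ points.

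*Upper bound for $d=3$.* The function is constant on the weights $r,\dots,n-r$. Negating $f$ if necessary, we can write it as the maximum of two symmetric functions, one positive only at weights below $r$ and one positive only at weights above $n-r$. If both have VC dimension at most $D\ge1$, then Sauer's lemma gives $2^N\le(eN/D)^{2D}$ for a shattered set of size $N\ge D$, so $N=O(D)$. By symmetry, it is therefore enough to treat a function that is positive only at weights below $r$.

Let such a function shatter a set $P$ of $N\ge2n$ points. We may perturb $P$ into general position. A *trace* is a subset of $P$ cut out by a halfspace. For $Q\subseteq P$, call a trace $T$ *poor* if $|T\cap Q|<|T|/4$. For uniformly random $Q$ this has probability at most $e^{-|T|/8}$, by Hoeffding's inequality. By the Clarkson-Shor bound, the expected total size of the poor traces is $O(N)$. So this total is $O(N)$ for at least $2^{N-1}$ sets $Q$.

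Realize such a $Q$ as the positive set, using traces $T_1,\dots,T_n$. We may assume that no nonempty trace occurs more than $r$ times, since surplus copies can be replaced by the empty trace without changing any label. The poor traces then contribute $O(rN)$ to $\sum|T_i|$. The others contribute at most $4\sum|T_i\cap Q|\le4rN$. Hence $\sum|T_i|\le CrN$ for an absolute constant $C$.

Give each trace the mass $\omega(T)=(n/N)(1+|T|)^{-4}\le1/2$, and each multiset of traces the product of the masses of its members. The Clarkson-Shor bound gives $\sum_T\omega(T)=O(n)$. So all multisets together have mass

$$\prod_T(1-\omega(T))^{-1}\le e^{2\sum_T\omega(T)}=e^{O(n)}.$$

By the inequality of arithmetic and geometric means, each multiset found above has mass at least $(n/N)^n(1+CrN/n)^{-4n}$. It also determines $Q$, because the function is symmetric. Therefore

$$2^{N-1}\le e^{O(n)}(N/n)^n(1+CrN/n)^{4n}.$$

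This gives $N/n\le O(1)+5\log(N/n)+4\log r$, and so $N=O(n\log2r)$.

*The case $d\ge4$.* The upper bound is Theorem 1, and the case $n=1$ is clear. For the lower bound we use the box construction of Kupavskii, Mustafa and Pach [16], as in [4], and check that it is exact.

Let $p=\lfloor\log n'\rfloor\ge1$, and read binary strings of length $p$ as integers. For strings $\alpha,\beta$ of total length $p-1$, consider the rectangle in which the first coordinate begins with $\alpha0$ and the second with $\beta0$. Take $2^p$ points, one with each possible first coordinate, and choose their second coordinates digit by digit.

We maintain that after $i$ digits, every pair of prefixes of lengths $p-i$ and $i$ belongs to exactly one point. For $|\alpha|=p-i-1$ and $|\beta|=i$, give opposite next digits to the two points with prefixes $(\alpha0,\beta)$ and $(\alpha1,\beta)$. Both choices preserve the invariant. One puts exactly one point into the rectangle of $(\alpha,\beta)$, and the other leaves it empty.

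Do this independently in $\lfloor d/2\rfloor-1$ coordinates, all paired with the same first coordinate. The representation of boxes from Section II gives a $(2^p,1)$-exact set in $\mathbb R^d$ with

$$(\lfloor d/2\rfloor-1)\,p\,2^{p-1}=\Omega(dn\log2n)$$

points. ■

## VI. Conclusion

For every set of composition functions, the VC dimension in the plane bounds the VC dimension in each fixed higher dimension quasi-polynomially. The worst case is $a^{\Theta(d\log a)}$, and it is attained by monotone functions. For symmetric functions the increase is at most a factor $O(d\log 2n)$. Among them, the linear growth in $n$ that convex polytopes show in dimensions 2 and 3 persists exactly when $r(f)$ is bounded.

The order $\log^2a$ in (1) is correct for all $2\le k<d$, but we have determined its coefficient up to an absolute factor only when $d/k$ is bounded away from 1. For $d=k+1$ our bounds place it between a constant multiple of $1/k$ and a constant. Whether it tends to zero as $k$ grows remains open.
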